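# A Short Proof of Asymptotic Normality for Spatial Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Yao obtained the limiting normal distribution of the local linear modal estimator on a mixing random field by a large-block, small-block argument. We give a short, self-contained proof of their theorem and of the consistency theorem that precedes it. One elementary lemma reduces the central limit problem to independent observations and also supplies the only variance bound needed. The field is stationary, with locally bounded pair densities and mixing coefficients of order $t^{-\mu}$, where $\mu$ exceeds twice the lattice dimension. As in the original theorem, the response kernel is Gaussian. We make explicit the local smoothness of the error density that the original statement leaves implicit. The conditions on block lengths and on the shape of the sampling region are not needed.

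*Key words and phrases:* Characteristic function, Local linear, Modal regression, Random field, Strong mixing.

## 1. Introduction

When a response is skewed or heavy-tailed, its conditional mode can describe a typical outcome better than its conditional mean. The asymptotic theory of kernel mode estimation goes back to Parzen (1962), and Yao and Xiang (2016) developed it for local polynomial modal regression with independent data. Wang and Yao (*Statistica Sinica*, SS-2024-0339; hereafter WY) treat data on the lattice $\mathbb Z^N$. Their main result, Theorem 2.2, gives the asymptotic bias and the normal limit of the local linear estimator.

Spatial dependence is what makes such results laborious. Following Hallin et al. (2004), WY split a rectangular region into large and small blocks, whose lengths must be matched to the bandwidths and the mixing rate. El Machkouri (2011) avoided blocks in density estimation by using the Lindeberg method of Dedecker (1998); see El Machkouri et al. (2017) for local linear mean regression. That route needs an auxiliary Gaussian field, a tuned radius separating near sites from far ones, and conditional estimates for second-order Taylor terms.

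The present proof uses none of these devices. We compare the characteristic function of a kernel sum directly with that of independent copies. After normalization, the error is bounded by a multiple of
$$
\Delta(v)=\sum_{k\in\mathbb Z^N\setminus\{0\}}\min\{v,\ \alpha(\|k\|)/v\},\tag{1.1}
$$
where $v$ is the volume of the smoothing window and $\alpha$ is the mixing coefficient. Each term is at most $\alpha(\|k\|)^{1/2}$, which is summable under the conditions of WY. Hence $\Delta(v)\to0$ as $v\to0$, by dominated convergence. The same quantity controls the Hessian of the objective function. One concavity argument, applied to the expected objective and then to the observed one, completes the proof.

The ingredients have precedents. Comparison with the product of marginal characteristic functions is the idea behind the inequality of Newman (1980). The closest argument is that of Bardet et al. (2008), who telescope characteristic functions for kernel density estimators of time series. Ordering sites by their distance from a given site comes from Dedecker (1998) and El Machkouri (2011). Bounding a supremum by integrals of derivatives is Sobolev's inequality, used for estimation problems by, among others, Yoshida (2011). Our contribution is to combine these ideas through (1.1), so that the spatial modal theorem follows with no auxiliary sequence to tune.

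Section 2 gives the model, the conditions and the results, and Section 3 concludes. Complete proofs are in the Supplementary Material at the end of the paper.

## 2. Local Linear Modal Regression on a Lattice

### 2.1 Model Setting

Let $\{(Y_j,X_j):j\in\mathbb Z^N\}$ be a strictly stationary field with values in $\mathbb R\times\mathbb R^d$, and let
$$
Y_j=m(X_j)+\varepsilon_j,\qquad m(X_j)=\operatorname{Mode}(Y_j\mid X_j).
$$
Write $f$ for the density of $X_j$, and $g(e\mid x')$ for the density of $\varepsilon_j$ given $X_j=x'$. The field is observed on an arbitrary set $I_n$ of $n$ sites, with $n\to\infty$. In WY this set is a rectangle and $n$ is written $\tilde{\mathbf n}$.

Let $\mathcal B(T)$ be the $\sigma$-field generated by the observations at the sites in $T$. We only need to measure the dependence between one site and a finite set:
$$
\alpha(t)=\sup|P(E_1\cap E_2)-P(E_1)P(E_2)|.
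$$
The supremum is over sites $j$, finite sets $T$ at Euclidean distance at least $t$ from $j$, and events $E_1\in\mathcal B(\{j\})$ and $E_2\in\mathcal B(T)$.

### 2.2 The Modal Estimator

Fix $x\in\mathbb R^d$. Let $\phi$ be the standard normal density, $K$ a nonnegative kernel, and $h_1,h_2\to0$ the bandwidths. Put $v=h_1h_2^d$. The estimator $(\hat m(x),\hat m^{(1)}(x))$ is a maximizer in $(a,b)$ of
$$
\frac1{nv}\sum_{j\in I_n}\phi\Big(\frac{Y_j-a-b^T(X_j-x)}{h_1}\Big)K\Big(\frac{X_j-x}{h_2}\Big).\tag{2.1}
$$
This function is not concave. As in Yao and Xiang (2016), a consistent maximizer means a consistent local maximizer.

We work with the parameter
$$
\beta=\begin{pmatrix}a-m(x)\\ h_2\{b-m^{(1)}(x)\}\end{pmatrix}\in\mathbb R^{d+1},
$$
and write $\hat\beta$ for its value at the estimator. Set $U_j=(X_j-x)/h_2$, $x_u=x+h_2u$, $z=z(u)=(1,u^T)^T$, and
$$
r(u)=m(x_u)-m(x)-h_2u^Tm^{(1)}(x),\qquad s_\beta(u)=z(u)^T\beta-r(u).
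$$
Then (2.1) equals
$$
Q_n(\beta)=\frac1{nv}\sum_{j\in I_n}\phi\Big(\frac{\varepsilon_j-s_\beta(U_j)}{h_1}\Big)K(U_j).
$$
Its expectation is denoted by $\bar Q_n(\beta)$.

### 2.3 Asymptotic Results

Throughout, $C$ is a generic constant, $g^{(k)}$ is the $k$th derivative of $g$ in $e$, and $g_k=g^{(k)}(0\mid x)$. We use the following conditions.

**A1** $g(e\mid x')<g(0\mid x')$ for $e\ne0$. For $j\ne k$, the conditional density of $(\varepsilon_j,\varepsilon_k)$ given $(X_j,X_k)$ exists and is bounded, uniformly in $j,k$.

**A2** $K$ is a bounded probability density that vanishes outside $[-M,M]^d$.

**A3** $f$ is continuous and positive at $x$. For $j\ne k$, the pair $(X_j,X_k)$ has a density with $|f_{j,k}(x',x'')-f(x')f(x'')|\le C$.

**A4** $m$ is twice continuously differentiable near $x$.

**A5** $\alpha(t)\le Ct^{-\mu}$ for some $\mu>2N$.

In the setting of WY, A1–A4 follow from their C1–C4. Their C5 gives $\alpha(t)\le Ct^{-\mu}$ with $\mu>(2+\delta)(N+a)/\delta$, for constants $\delta>0$ and $a>\delta N/(2+\delta)$. Thus $\mu>(2+\delta)N/\delta+N>2N$, and A5 holds.

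The limit law of WY involves $g_0$, $1/g_2$ and $g_3$, although their listed conditions do not mention derivatives of $g$. We therefore state the sense in which these constants are assumed to exist.

**A0** $g^{(2)}(e\mid x')$ exists near $(0,x)$ and, as $(e,x')\to(0,x)$,
$$
g(e\mid x')\to g_0,\qquad g^{(2)}(e\mid x')\to g_2\ne0,\qquad \frac{g^{(2)}(e\mid x')-g^{(2)}(0\mid x')}{e}\to g_3\quad(e\neq0).
$$

If $g$ does not depend on $x'$, then A0 says exactly that $g_3$ exists and $g_2\neq0$, without which the theorem cannot be stated. In general, A0 holds when $g_2\neq 0$ and $g,g^{(2)},g^{(3)}$ are jointly continuous at $(0,x)$. Some continuity in $x'$ must be understood in any reading of the theorem. Otherwise one could redefine $g(\cdot\mid x)$ at the single point $x$, changing the asserted limit without changing the law of the data.

Define, as in WY,
$$
S=f(x)\int zz^TK\,du,\qquad \Sigma=\int zz^TK^2\,du,
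$$
$$
\Gamma=f(x)\int zK\,du,\qquad \Lambda=f(x)\int \{u^Tm^{(2)}(x)u\}\,zK\,du.
$$
Also put
$$
\tau_n=(nh_2^dh_1^3)^{1/2},\qquad \nu=\int t^2\phi^2(t)\,dt,\qquad A=-g_2S,
$$
$$
B_n=S^{-1}\Big(\frac{h_2^2}{2}\Lambda-\frac{h_1^2}{2}\frac{g_3}{g_2}\Gamma\Big).
$$
Since zero is the mode, $g^{(1)}(0\mid x')=0$ for $x'$ near $x$, and $g_2<0$. Since $K$ is a density, $S$ is positive definite, and so is $A$.

We begin with consistency.

**Theorem 2.1.** *Assume A0–A5, $h_1,h_2\to0$ and $nh_2^dh_1^5\to\infty$. With probability tending to one, (2.1) has a local maximizer, which can be chosen so that*
$$
\|\hat\beta\|=O_p(\tau_n^{-1}+h_1^2+h_2^2).\tag{2.2}
$$

This theorem and the normal limit rest on four lemmas. Mixing enters only through the first.

**Lemma 2.1.** *Let $w_j=w(Y_j,X_j)$ be real, with*
$$
|w_j|\le L,\qquad E|w_j|\le Lv,\qquad E|w_jw_k|\le L^2v^2\quad(j\ne k).\tag{2.3}
$$
*Then $W=\sum_{j\in I_n}w_j$ satisfies, for every real $t$,*
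$$
|\operatorname{Var}W-n\operatorname{Var}w_0|\le16L^2\,nv\,\Delta(v),\tag{2.4}
$$
$$
\big|E\exp(itW)-\{E\exp(itw_0)\}^n\big|\le16L^2t^2\,nv\,\Delta(v).\tag{2.5}
$$
*Under A5, $\Delta(v)\to0$ as $v\to0$.*

The next two lemmas describe the mean of $Q_n$ and its fluctuations. Both assume A0–A5 and $h_1,h_2\to0$, and in both $\beta_n\to0$ is an arbitrary nonrandom sequence.

**Lemma 2.2.** *We have $\nabla^2\bar Q_n(\beta_n)\to-A$ and $\nabla\bar Q_n(0)=AB_n+o(h_1^2+h_2^2)$.*

**Lemma 2.3.** *Let $D_n(y)=\sqrt{nv}\,(Q_n-\bar Q_n)(\beta_n+h_1y)$. If $nv\to\infty$, then*
$$
\sup_{\|y\|\le1}\|\nabla^2D_n(y)\|=O_p(1),\qquad \nabla D_n(0)\xrightarrow{d}\mathcal N\big(0,\nu g_0f(x)\Sigma\big).
$$

The last lemma locates the maximizer of a nearly quadratic function.

**Lemma 2.4.** *Let $F_n$ be twice continuously differentiable functions on $\mathbb R^{d+1}$, possibly random. Suppose that*
$$
\sup_{\|\beta-c_n\|\le\rho_n}\|\nabla^2F_n(\beta)+A\|=o_p(1),\qquad \nabla F_n(c_n)=o_p(\rho_n).
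$$
*With probability tending to one, $F_n$ has exactly one stationary point in the ball $\|\beta-c_n\|\le\rho_n$. This point is a local maximizer and equals $c_n+\{A^{-1}+o_p(1)\}\nabla F_n(c_n)$.*

We can now state the main result.

**Theorem 2.2.** *Assume the conditions of Theorem 2.1, together with $nh_2^{d+4}h_1^3=O(1)$ and $nh_2^dh_1^7=O(1)$. Every sequence of local maximizers of (2.1), or more generally of stationary points, that satisfies (2.2) obeys*
$$
\sqrt{nh_2^dh_1^3}\left[\begin{pmatrix}\hat m(x)-m(x)\\ h_2\{\hat m^{(1)}(x)-m^{(1)}(x)\}\end{pmatrix}-B_n\right]\xrightarrow{d}\mathcal N\Big(0,\ \nu\,\frac{g_0}{g_2^2}\,f(x)\,S^{-1}\Sigma S^{-1}\Big).
$$

**Remark 2.1.** These are the conclusions of Theorems 2.1 and 2.2 of WY, with the same rate, bias and covariance. We do not use their conditions C6 and C7, their lower bound on the side lengths, or the rectangular shape of the region. In particular, isotropic and nonisotropic growth are covered together.

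**Remark 2.2.** The uniform bound in Lemma 2.3 takes the place of a third-order Taylor remainder. Bounding that remainder term by term in absolute value gives a Hessian error of order $\tau_n^{-1}h_1^{-3}=(nh_2^dh_1^9)^{-1/2}$, which diverges under the bandwidths of Theorem 2.2. Lemma 2.3 keeps the cancellation in the sum and gives the order $(nh_2^dh_1^5)^{-1/2}$.

## 3. Concluding Remarks

Two sites contribute little to the dependence of a kernel sum for two reasons: they rarely fall in the smoothing window together, and they are nearly independent when far apart. Taking the smaller of the two bounds for each pair gives (1.1) and removes the need to partition the region. The argument uses a mixing bound for one site against a set of any size, which condition C5 of WY provides. We do not address the separate variant in their Remark 2.3, where that bound may grow with the size of the set.

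## Supplementary Material: Technical Proofs

The only fact about mixing that we quote is the covariance inequality of Ibragimov (1962). Suppose that $|P(E_1\cap E_2)-P(E_1)P(E_2)|\le\alpha$ for all $E_1\in\sigma(G)$ and $E_2\in\sigma(H)$, where $G$ and $H$ are bounded and real. Then
$$
|\operatorname{Cov}(G,H)|\le4\alpha\|G\|_\infty\|H\|_\infty .
$$
For complex variables we put $\operatorname{Cov}(G,H)=E(GH)-EG\,EH$. Separating real and imaginary parts gives the same inequality with $16$ in place of $4$.

### S1 Proof of Lemma 2.1

Fix $j\neq k$. Let $G$ depend only on site $j$, with $|G|\le|w_j|$. Let $H$ depend only on finitely many sites at distance at least $\|j-k\|$ from $j$, with $|H|\le|w_k|$. By (2.3), $|\operatorname{Cov}(G,H)|\le2L^2v^2$. Together with the covariance inequality, this gives
$$
|\operatorname{Cov}(G,H)|\le16L^2\min\{v^2,\alpha(\|j-k\|)\}.\tag{S.1}
$$
The sum of the right side over all pairs $j\ne k$ in $I_n$ is at most $16L^2nv\Delta(v)$. Taking $G=w_j$ and $H=w_k$ proves (2.4).

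For (2.5), put $\xi_j=\exp(itw_j)$, so that $|\xi_j|=1$ and $|\xi_j-1|\le|t||w_j|$. Give $I_n$ any total order $\prec$. Separating one factor at a time yields
$$
\Big|E\prod_j\xi_j-\prod_jE\xi_j\Big|\le\sum_j\Big|\operatorname{Cov}\Big(\xi_j-1,\ \prod_{k\prec j}\xi_k-1\Big)\Big|.
$$
For a given $j$, list its predecessors as $k_1,\dots,k_p$ in order of nondecreasing distance from $j$. Then
$$
\prod_{k\prec j}\xi_k-1=\sum_{l=1}^p(\xi_{k_l}-1)\,\xi_{k_{l+1}}\cdots\xi_{k_p}.
$$
The $l$th term has modulus at most $|t||w_{k_l}|$ and involves only sites at distance at least $\|j-k_l\|$ from $j$. Its covariance with $\xi_j-1$ is therefore bounded by $t^2$ times the right side of (S.1) with $k=k_l$. Summing over $l$ and $j$ proves (2.5).

Finally, the $k$th term of (1.1) tends to zero with $v$ and is at most $\alpha(\|k\|)^{1/2}\le C\|k\|^{-\mu/2}$. This bound is summable because $\mu/2>N$. Hence $\Delta(v)\to0$. ∎

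### S2 Proof of Lemma 2.2

We have
$$
\bar Q_n(\beta)=\iint\frac1{h_1}\phi\Big(\frac{e-s_\beta(u)}{h_1}\Big)g(e\mid x_u)f(x_u)K(u)\,de\,du .
$$
By A0 and A1, $g(e\mid x')\le g(0\mid x')\le C$ for all $e$ and all $x'$ near $x$. By A4, uniformly on $[-M,M]^d$,
$$
r(u)=\tfrac12h_2^2\,u^Tm^{(2)}(x)u+o(h_2^2).\tag{S.2}
$$

Since $g$ is smooth only near zero, we first discard its tails. Choose $\eta>0$ so that $g^{(1)}$, $g^{(2)}$ and the quotient in A0 are bounded for $|e|\le3\eta$ and $x'$ near $x$. Multiply $g$ by a smooth function of $e$ that equals one on $[-2\eta,2\eta]$ and has support in $(-3\eta,3\eta)$. For $\beta\in\{0,\beta_n\}$ and large $n$, we have $|s_\beta|\le\eta$ on $[-M,M]^d$. So $\nabla\bar Q_n(\beta)$ and $\nabla^2\bar Q_n(\beta)$ change by at most
$$
Ch_1^{-2}\int_{|t|\ge\eta/h_1}(|\phi'|+|\phi''|)\,dt=o(h_1^2).
$$
We may thus assume that $g$ has two bounded derivatives on the whole line, uniformly for $x'$ near $x$.

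Substituting $e=h_1t+s_\beta(u)$ and differentiating under the integral gives
$$
\nabla\bar Q_n(\beta)=\iint\phi(t)\,g^{(1)}(h_1t+s_\beta(u)\mid x_u)\,z\,f(x_u)K(u)\,dt\,du,
$$
$$
\nabla^2\bar Q_n(\beta)=\iint\phi(t)\,g^{(2)}(h_1t+s_\beta(u)\mid x_u)\,zz^Tf(x_u)K(u)\,dt\,du .
$$
By dominated convergence, $\nabla^2\bar Q_n(\beta_n)\to g_2S=-A$.

For the gradient, recall that $g^{(1)}(0\mid x')=0$ and write
$$
g^{(1)}(e\mid x')=g^{(2)}(0\mid x')\,e+\tfrac12\gamma(e,x')\,e^2,\qquad\gamma(0,x')=g_3 .
$$
For $0<|e|\le2\eta$, Cauchy's mean value theorem identifies $\gamma$ with the quotient in A0 at an intermediate point. For $|e|>2\eta$, $\gamma$ is bounded because $g^{(1)}$ and $g^{(2)}$ are. So $\gamma$ is bounded, and it tends to $g_3$ at $(0,x)$. Take $e=h_1t-r(u)$. As $\int t\phi(t)\,dt=0$,
$$
\int\phi(t)g^{(1)}(e\mid x_u)\,dt=-g^{(2)}(0\mid x_u)\,r(u)+\frac{h_1^2}2\int t^2\phi(t)\gamma(e,x_u)\,dt+O(h_1h_2^2+h_2^4).
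$$
Multiply by $zf(x_u)K(u)$ and integrate. By (S.2) and dominated convergence,
$$
\nabla\bar Q_n(0)=-\tfrac12g_2h_2^2\Lambda+\tfrac12g_3h_1^2\Gamma+o(h_1^2+h_2^2).
$$
The two leading terms add up to $AB_n$. ∎

### S3 Proof of Lemma 2.3

Every derivative of $\phi$ is bounded, so differentiation in $y$ commutes with expectation. A partial derivative of $D_n$ of order $l$ at $y$ therefore equals $(nv)^{-1/2}(W-EW)$, where $W=\sum_jw_j$ and
$$
w_j=\phi^{(l)}\Big(\frac{\varepsilon_j-s_\beta(U_j)}{h_1}\Big)\pi(U_j)K(U_j),\qquad\beta=\beta_n+h_1y,\tag{S.3}
$$
for a fixed polynomial $\pi$.

As a function of $(\varepsilon_j,X_j)$, $|w_j|$ is bounded and has Lebesgue integral $v\int|\phi^{(l)}|\int|\pi|K$, whatever the value of $\beta$. By A0, A1 and A3, the densities of $(\varepsilon_j,X_j)$ and of $(\varepsilon_j,X_j,\varepsilon_k,X_k)$ are uniformly bounded when the covariates are near $x$. So (2.3) holds for large $n$, with $L$ independent of $n$ and $y$. Since $\operatorname{Var}w_0\le L^2v$, inequality (2.4) gives, for each fixed multi-index $\kappa$,
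$$
\sup_yE|\partial^\kappa D_n(y)|^2=O(1).\tag{S.4}
$$

*The Hessian.* A smooth function $G$ on $[-1,1]$ satisfies $\sup|G|\le\int_{-1}^1(|G|+|G'|)$. Applying this in each coordinate of the cube $J=[-1,1]^{d+1}$ gives
$$
\sup_J|G|\le\sum_{\kappa\in\{0,1\}^{d+1}}\int_J|\partial^\kappa G(y)|\,dy .
$$
Let $G$ be an entry of $\nabla^2D_n$ and take expectations. By (S.4), $E\sup_J|G|=O(1)$, which proves the first claim.

*The gradient.* Fix $c\in\mathbb R^{d+1}$. The variable $c^T\nabla D_n(0)$ corresponds to (S.3) with $l=1$, $\beta=\beta_n$ and $\pi=-c^Tz$. Since $\phi'(t)=-t\phi(t)$, dominated convergence gives
$$
\frac{Ew_0^2}{v}=\iint t^2\phi^2(t)(c^Tz)^2K^2(u)\,g(h_1t+s_{\beta_n}(u)\mid x_u)f(x_u)\,dt\,du\to\sigma^2,
$$
where $\sigma^2=\nu g_0f(x)\,c^T\Sigma c$. Also $(Ew_0)^2/v=O(v)$, so $\operatorname{Var}(w_0)/v\to\sigma^2$.

Apply (2.5) with $t/\sqrt{nv}$ in place of $t$. Centering multiplies both characteristic functions by the same number of modulus one, so
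$$
E\exp\{it\,c^T\nabla D_n(0)\}=\Big\{E\exp\Big(it\,\frac{w_0-Ew_0}{\sqrt{nv}}\Big)\Big\}^n+O(\Delta(v)).
$$
Because $|w_0-Ew_0|/\sqrt{nv}\le2L/\sqrt{nv}\to0$, the expression in braces on the right is $1-\{t^2\sigma^2+o(1)\}/(2n)$. The right side therefore tends to $\exp(-t^2\sigma^2/2)$. As $c$ is arbitrary, the second claim follows. ∎

### S4 Proof of Lemma 2.4

Let $\lambda>0$ be the smallest eigenvalue of $A$. With probability tending to one, $\|\nabla F_n(c_n)\|<\lambda\rho_n/4$ and all eigenvalues of $\nabla^2F_n$ are at most $-\lambda/2$ throughout the ball. On this event $F_n$ is strictly concave on the ball, and at every boundary point
$$
F_n(\beta)-F_n(c_n)\le\rho_n\|\nabla F_n(c_n)\|-\lambda\rho_n^2/4<0 .
$$
The maximizer $\tilde\beta$ over the ball is thus interior, and it is the only stationary point in the ball. Integrating the Hessian along the segment from $c_n$ to $\tilde\beta$ gives
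$$
0=\nabla F_n(c_n)-\{A+o_p(1)\}(\tilde\beta-c_n),
$$
which is the stated expansion. ∎

### S5 Proofs of Theorems 2.1 and 2.2

The bandwidth condition $nh_2^dh_1^5\to\infty$ says that $\tau_nh_1\to\infty$, and it implies $nv\to\infty$. Because $\beta_n\to0$ is arbitrary in Lemma 2.2, $\nabla^2\bar Q_n\to-A$ uniformly on any sequence of balls shrinking to the origin.

First apply Lemma 2.4 to the nonrandom function $\bar Q_n$, with center $0$ and radius $h_1+h_2$. Lemma 2.2 verifies both hypotheses. For large $n$ we obtain a nonrandom point $\beta_n^*$ with
$$
\nabla\bar Q_n(\beta_n^*)=0,\qquad\beta_n^*=B_n+o(h_1^2+h_2^2).\tag{S.5}
$$

Next take $\beta_n=\beta_n^*$ in Lemma 2.3. Then
$$
\nabla Q_n(\beta_n^*)=\tau_n^{-1}\nabla D_n(0)=o_p(h_1),
$$
and, uniformly in $\|y\|\le1$,
$$
\nabla^2Q_n(\beta_n^*+h_1y)=\nabla^2\bar Q_n(\beta_n^*+h_1y)+\frac{\nabla^2D_n(y)}{\tau_nh_1}=-A+o_p(1).
$$
So Lemma 2.4 applies to $Q_n$, with center $\beta_n^*$ and radius $h_1$. With probability tending to one, this ball contains exactly one stationary point $\hat\beta$, which is a local maximizer. Moreover,
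$$
\tau_n(\hat\beta-\beta_n^*)=\{A^{-1}+o_p(1)\}\nabla D_n(0)\xrightarrow{d}\mathcal N\Big(0,\ \nu\,\frac{g_0}{g_2^2}\,f(x)S^{-1}\Sigma S^{-1}\Big).\tag{S.6}
$$
Together, (S.5) and (S.6) give (2.2). This proves Theorem 2.1.

Under the additional conditions of Theorem 2.2, $\tau_n(h_1^2+h_2^2)=O(1)$. By (S.5), $\tau_n(\beta_n^*-B_n)\to0$, so $B_n$ may replace $\beta_n^*$ in (S.6). Finally, any sequence of stationary points satisfying (2.2) lies within $O_p(\tau_n^{-1})=o_p(h_1)$ of $\beta_n^*$. By uniqueness in the ball, it coincides with $\hat\beta$ with probability tending to one, and so has the same limit. This proves Theorem 2.2. ∎
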